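# The shortfall from perfect information payoff in bandit problems with precedence relations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A project passes through phases in a fixed order, each phase offers several Markovian arms, and a finished phase cannot be reopened. The efficient strategies of Chan, Fuh and Hu pull inferior arms $O(\log N)$ times in $N$ steps. We ask how close one can come to the payoff of a decision maker who knows the parameter and plays optimally. Under a second moment condition, and with a unique best arm, the two criteria agree. Otherwise they can differ by a power of $N$, even for chains that are stationary after two steps. For a class of such chains with tail index $1<p<2$, every strategy with logarithmic regret falls short by order $N^{2-p}$. If the value of abandoning the best arm must be learned in earlier phases, the least average shortfall is asymptotic to a constant times $N^{1-p/2}$. We obtain the constant from a linear program and construct a strategy that attains it. Without precedence relations, and with a light-tailed second best arm, the order is $N^{4/3-p}$ for $p<4/3$ and at most logarithmic for $p\ge4/3$.

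## 1. Introduction

Let $\mathcal A=\mathcal A_1\cup\dots\cup\mathcal A_I$ be a finite set of arms, divided into $I$ groups. The arms are independent Markov chains whose laws depend on an unknown $\theta$ in a compact set $\Theta\subset\mathbf R^d$. A pull advances one chain by one step, reveals its new state $x$ and earns $g(x)$. A strategy $\phi=(\phi_1,\dots,\phi_N)$ chooses each arm from past observations and never returns to an earlier group. It may randomize, skip groups and depend on $N$.

Let $\mu_a(\theta)$ be the stationary mean reward of arm $a$, and put $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Write $T_a$ for the number of pulls of $a$ and $W_N(\theta)$ for the expected total reward. The *regret* and the *shortfall* of a strategy are

$$R_N(\theta)=\sum_a\Delta_a(\theta)E_\theta T_a,\tag{1.1}$$

$$S_N(\theta)=W_N^*(\theta)-W_N(\theta),\qquad\text{where } W_N^*(\theta)=\sup_\phi W_N(\theta).\tag{1.2}$$

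Thus $W_N^*$ is the perfect information payoff under the same precedence relations.

Following Lai and Robbins [13], Hu and Wei [12] and Fuh and Hu [8], Chan, Fuh and Hu [3, 4] determine the best constant in $R_N\sim z\log N$. They interpret $R_N$ as the shortfall from perfect information, using the bound

$$|W_N(\theta)-N\mu^*(\theta)+R_N(\theta)|\le C\quad\text{for all strategies}.\tag{1.3}$$

For finite state spaces, (1.3) goes back to Anantharam, Varaiya and Walrand [1]. Later work [11, 15, 16] likewise compares a strategy with the best single arm. On general state spaces, however, (1.3) does not follow from the assumptions of [3]. Its derivation, in (7.1) there, overlooks the dependence between an observation and the decision to take it. An informed player can gain by abandoning the best arm when that arm reaches a very bad state. This does not affect statements about $R_N$, but it leaves open how small $S_N$ can be.

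To abandon the best arm at the right moment, one must know *how much* worse the alternative is. Under precedence relations, this may have to be learned long before one knows whether it will be needed. We determine the resulting cost exactly for a class of chains satisfying the recurrence, drift and likelihood assumptions of [3]. In one four-armed example that satisfies all the assumptions of [3], strategies with logarithmic regret have shortfall of order $N^{1/2}$. The best order is $N^{1/4}$, and it falls to $O(\log N)$ when the precedence relations are removed.

Section 2 describes the model and decomposes the shortfall. Section 3 gives the lower bound, and Section 4 a strategy attaining it. Section 5 treats the problem without precedence relations. Section 6 shows, for general chains, that a second moment condition makes regret and shortfall equivalent. The Appendix proves two lemmas and checks the assumptions of [3].

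## 2. The assumptions and fallback arms

### 2.1. The assumptions

Each use of an arm leaves a repair bill, which has to be paid only if the arm is used again. We center the bills by absorbing their mean into $\mu_a$.

**B1.** The $t$-th pull of arm $a$ reveals a bill $Y_{at}$ and earns
$$X_{at}=\mu_a(\theta)+Z_{at}-Y_{a,t-1},\qquad Y_{a0}=0.\tag{2.1}$$
All the $Y$'s and $Z$'s are independent, and the $Z$'s are standard normal. For each $a$, the bills $Y_{a1},Y_{a2},\dots$ have a common known law, which has mean zero and is bounded below.

**B2.** $\mu_a(\theta)=\beta_a+x_a\cdot\theta$, and the vectors $x_a$, $a\in\mathcal A_1$, span $\mathbf R^d$.

Fix an open convex set $O\subset\Theta$ on which the means are distinct, so that their ranking is constant. Call the optimal arm $*$ and its group $\ell$. Groups before and after $\ell$ are called *earlier* and *later*.

**B3.** The bills of $*$ have a density $f$ with $f(y)\sim\lambda y^{-1-p}$ as $y\to\infty$, where $\lambda>0$ and $1<p<2$. Groups $\ell,\dots,I$ contain at least one arm besides $*$.

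The pairs $(X_{at},Y_{at})$ form a Markov chain satisfying A3–A5 of [3], as checked in the Appendix. The spanning condition is the first half of A2 there. Each pull provides a *measurement* $X_{at}+Y_{a,t-1}$ with law $N(\mu_a,1)$.

A *prior* is a continuous probability density $w$ with compact support in $O$. Let $K\subset O$ be a compact convex set containing that support in its interior. Constants $c,C>0$ may change from line to line, and are uniform in $N$, the strategy and $\theta\in K$.

The event $\{T_a\ge t\}$ is independent of $(Y_{at},Z_{at})$. Wald's equation therefore gives

$$W_N=N\mu^*-R_N+\sum_aEY_{a,T_a}.\tag{2.2}$$

For $A\ge 0$ we have $Y_{a,T_a}\le A+\sum_{t\le T_a}(Y_{at}-A)^+$. Hence, as in Lemma 3 of [3], for every $\epsilon>0$,

$$-C\le EY_{a,T_a}\le\epsilon ET_a+C_\epsilon.\tag{2.3}$$

Always pulling $*$ earns $N\mu^*$. So (2.2) and (2.3) imply, uniformly over strategies,

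$$E(N-T_*)\le CS_N+o(N).\tag{2.4}$$

### 2.2. Fallback arms

The *fallback arm* $b$ is the best arm other than $*$ in groups $\ell,\dots,I$. Put $\Delta=\Delta_b$. We consider two situations, and in each we define the value $U_k$ of abandoning $*$ with $k$ steps left.

(a) The arm $b$ is in a later group. Let $U_k(\theta)$ be the perfect information payoff for $k$ steps when only the later groups are available.

(b) The bills of $b$ are bounded. Let $U_k=k\mu_b$.

If both hold, either definition may be used. Let $h(y)=E(Y_{*1}-y)^+$ and define

$$u_k=k\mu^*-U_k,\qquad G_0=0,\qquad c_k=G_k+u_k,\qquad G_{k+1}=G_k+h(c_k).\tag{2.5}$$

This is the usual backward induction of optimal stopping [6]. The threshold $c_k$ is the largest bill worth paying with $k$ steps left.

**Lemma 1.** *Assume B1–B3 and (a) or (b).*

(i) *For $j,k\ge 0$, we have $-Cj\le u_{k+j}-u_k\le j\Delta$.*

(ii) *The function $U_k$ is convex in $\theta$. There is a sequence $\eta_k\to0$ such that, on $K$,*
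$$0\le U_k-k\mu_b\le\eta_kk,\qquad|c_k-k\Delta|\le\eta_kk,$$
*and $c_k-k\Delta$ has Lipschitz constant at most $\eta_kk$.*

Given a strategy, let $\tau_0$ be its number of pulls in earlier groups. Let $\tau_1<\dots<\tau_J$ be the times at which it pulls $*$, where $J=T_*$. Write $k_j=N-\tau_j$, $Y_j=Y_{*j}$ and $\delta_t=\Delta_{\phi_t}$. Define

$$\mathcal E=\{t\le\tau_J:\phi_t\ne*\},\qquad L=\sum_{1\le j<J}(Y_j-c_{k_j})^++(c_{k_J}-Y_J)^+.$$

Thus $L$ is the loss from paying bills that are too large, or refusing one that is too small.

**Lemma 2.** *Assume B1–B3 and (a) or (b). Then $W_N^*=N\mu^*+G_N+O(1)$. Every strategy satisfies*

$$S_N=E\Big[L+\sum_{t\in\mathcal E}\{\delta_t+h(c_{N-t})\}+\sum_{t>\tau_J}\delta_t-u_{k_J}-\sum_{a\ne*}Y_{a,T_a}\Big]+O(1)\tag{2.6}$$

*and, for every $\epsilon>0$,*

$$S_N\ge EL+(1-\epsilon)E\sum_{t\in\mathcal E}\delta_t-C_\epsilon.\tag{2.7}$$

The next corollary applies to all strategies that are uniformly good in the sense of [3], that is, with $R_N=o(N^\alpha)$ for every $\alpha>0$.

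**Corollary 1.** *Under the same assumptions, if $\theta\in O$ and $R_N(\theta)=o(N^{2-p})$, then*
$$S_N(\theta)\sim G_N\sim\frac{\lambda\Delta^{1-p}}{p(p-1)(2-p)}\,N^{2-p}.$$

*Proof.* The formula for $G_N$ follows from $c_k\sim k\Delta$ and $h(y)\sim\lambda y^{1-p}/\{p(p-1)\}$. For any $A>0$,
$$Y_J\le A(N-J)+\sum_{j=1}^N\{Y_j-A(N-j)\}^+.$$
Hence $\limsup N^{p-2}EY_J\le CA^{1-p}$. Let $A\to\infty$ and apply (2.3) to the other arms. Then (2.2) gives $W_N=N\mu^*+o(N^{2-p})$, and Lemma 2 completes the proof. □

Since $G_N\to\infty$, the perfect information strategy violates (1.3).

## 3. The shortfall lower bound

For $\theta\in O$, let $\kappa(\theta)$ be the value of the following linear program in real variables $z_a$, $a\in\mathcal A_1\cup\dots\cup\mathcal A_\ell$.

$$\text{Minimize }\sum_{a\text{ earlier}}\sqrt{\Delta_a(\theta)}\,|z_a|\quad\text{subject to}\quad\sum_az_ax_a=x_*-x_b.\tag{3.1}$$

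This is Elfving's design problem [7] for estimating $\Delta$, when an earlier arm costs its gap and the arms of group $\ell$ are free. It is feasible by B2. The constraint does not involve $\theta$, so an optimal solution can always be chosen from a fixed finite set, and $\kappa$ is continuous. By duality, $\kappa(\theta)$ is the maximum of $(x_*-x_b)\cdot v$ over vectors $v$ with

$$x_a\cdot v=0\quad(a\in\mathcal A_\ell),\qquad(x_a\cdot v)^2\le\Delta_a(\theta)\quad(a\text{ earlier}).\tag{3.2}$$

We have $\kappa>0$ exactly when

$$x_b\notin\operatorname{span}\{x_a:a\in\mathcal A_\ell\}.\tag{3.3}$$

In that case $b$ is in a later group, and we use definition (a). Put

$$n=N^{1-p/2},\qquad\Lambda(\theta)=\frac{\lambda}{2(2-p)\Delta^{1+p}},\qquad\zeta(\theta)=2\kappa(\theta)\sqrt{\Lambda(\theta)}.$$

With $f_k=\lambda(k\Delta)^{-1-p}$, we have

$$\tfrac12\sum_{1\le k<N}k^2f_k\sim\Lambda n^2.\tag{3.4}$$

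A strategy tailored to one parameter value has zero shortfall there, so the bound is stated for averages.

**Theorem 1.** *Assume B1–B3 and (3.3). For every prior $w$ and every sequence of strategies,*
$$\liminf_{N\to\infty}\frac1{N^{1-p/2}}\int S_N(\theta)w(\theta)\,d\theta\ \ge\ \int\zeta(\theta)w(\theta)\,d\theta.\tag{3.5}$$

We use the van Trees inequality [9]. It states that, in a regular one-parameter experiment with an absolutely continuous prior density vanishing at the ends of its support, the expected posterior variance is at least $1/(\mathcal I+\mathcal I_0)$. Here $\mathcal I$ is the prior mean of the Fisher information, and $\mathcal I_0$ is the Fisher information of the prior. Goldenshluger and Zeevi [10] used it in a similar way for an unknown threshold in a bandit with covariates.

*Proof.* Let $B\subset K$ be a closed cube. Let $v$ satisfy (3.2) at every point of $B$, with $\kappa_v=(x_*-x_b)\cdot v>0$. Fix $\theta$ in the interior of $B$, fix $A>0$, and put $r=(A/n)^{1/2}$.

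Let the parameter be $\theta+sv$, where $s$ has density $r^{-1}\cos^2(\pi s/2r)$ on $[-r,r]$. Then $\mathcal I_0=\pi^2n/A$. Write $\bar E$ for expectation in this Bayesian model and $\bar S$ for the mean shortfall. We claim that

$$\liminf\bar S/n\ge2\kappa_v\sqrt{\Lambda(\theta)}-\pi^2/A.\tag{3.6}$$

We may pass to a subsequence with $\bar S=O(n)$. Then $\bar E(N-T_*)=o(N)$ by (2.4).

Let $\mathcal G$ record all observations and decisions until the strategy enters a later group or ends. Let $\Pi$ be the posterior of $s$ given $\mathcal G$, and $\sigma^2\le r^2$ its variance. By (3.2), $\Pi$ depends only on the first $\tau_0$ observations. The score is a martingale with increments $(x_a\cdot v)Z_{at}$. Hence

$$\mathcal I=\bar E\sum_{a\text{ earlier}}(x_a\cdot v)^2T_a\le\bar E\sum_{t\in\mathcal E}\delta_t,\qquad\bar E\sigma^2\ge\frac1{\mathcal I+\mathcal I_0}.\tag{3.7}$$

The variables $J$, $k_j$ and $Y_j$ are $\mathcal G$-measurable, while $c_k=c_k(\theta+sv)$ depends on $s$. Consequently $\bar E(L\mid\mathcal G)\ge\sum_{j=1}^J\psi_{k_j}(Y_j)$, where
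$$\psi_k(y)=\min\{E_\Pi(y-c_k)^+,\ E_\Pi(c_k-y)^+\}.$$
The first term in the minimum is the smaller one when $y<E_\Pi c_k$. Integrating separately on the two sides of that point gives
$$\int\psi_k(y)\,dy=\tfrac12\operatorname{Var}_\Pi(c_k).$$

Fix $\epsilon>0$ and let $k$ and $N$ be large. By Lemma 1(ii), the values of $c_k$ at $s$ and $s'$ differ by at least $(1-\epsilon)^{1/2}k\kappa_v|s-s'|$. Thus $\operatorname{Var}_\Pi(c_k)\ge(1-\epsilon)k^2\kappa_v^2\sigma^2$. Moreover, $\psi_k$ vanishes outside the range of $c_k$, and $f\ge(1-\epsilon)f_k$ on that range.

Whenever $*$ is pulled, $\Pi$ is already determined and the new bill is independent of the past. So, for some fixed $k_\epsilon$,
$$\bar EL\ge\tfrac12(1-\epsilon)^2\kappa_v^2\,\bar E\Big[\sigma^2\sum_{k_\epsilon\le k<N}k^2f_k\mathbf 1_{\{\phi_{N-k}=*\}}\Big].$$
Since $k^2f_k$ is proportional to $k^{1-p}$, the terms removed by the indicators add up to at most $C(N-T_*)^{2-p}$. By Jensen's inequality this has expectation $o(n^2)$. As $\sigma^2\le A/n$, dropping the indicators changes the right side by $o(n)$. Now (2.7), (3.4) and (3.7) yield
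$$\bar S\ge(1-\epsilon)^2\Big\{\mathcal I+\frac{\kappa_v^2\Lambda n^2}{\mathcal I+\mathcal I_0}\Big\}-o(n)\ge(1-\epsilon)^2\{2\kappa_v\sqrt\Lambda\,n-\mathcal I_0\}-o(n).$$
This proves (3.6).

If $B'$ is a smaller concentric cube, then $\int_BS_N\ge\int_{B'}\bar S$ for large $N$. Apply Fatou's lemma, and let $A\to\infty$ and $B'\uparrow B$. We obtain
$$\liminf n^{-1}\int_BS_N\ge\int_B2\kappa_v\sqrt\Lambda.$$
On a sufficiently small cube we may take $v$ to be $1-\epsilon$ times a dual optimum at the center. Covering the support of $w$ by a fine grid of cubes gives (3.5). □

**Corollary 2.** *Under the assumptions of Theorem 1, every sequence of strategies satisfies $\limsup S_N(\theta)/N^{1-p/2}\ge\zeta(\theta)$ for all $\theta\in O$ outside a set of first category. In particular, none has logarithmic shortfall at every $\theta$.*

*Proof.* By (2.2), $W_N$ is continuous in $\theta$, and $W_N^*$ is convex as in Lemma 1. Hence the set where $S_N\le(\zeta-\epsilon)n$ for all $N\ge N_0$ is closed in $O$. By Theorem 1 it has empty interior. Take the union over $N_0$ and rational $\epsilon>0$. □

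## 4. Efficient strategies

Let $\Delta_0=\frac12\min_K\Delta$. Choose $k_0$ so that, for $k\ge k_0$,

$$c_k\ge k\Delta_0\text{ on }K,\qquad f\le Ck^{-1-p}\text{ on }[k\Delta_0,\infty),\qquad2|\mathcal A|k^{2/3}<k.\tag{4.1}$$

An *alarm* occurs when $*$ reveals a bill $y>k\Delta_0$ with $k\ge k_0$ steps left. For a given $k$ this has probability at most $Ck^{-p}$. Since $\eta_k\to0$, we can choose $\omega=\omega_N\to\infty$ with $\omega\le\log N$ and

$$\omega\sum_{k\le N}\eta_kk^{1-p}=o(n^2).\tag{4.2}$$

The strategy follows the staged pattern of [3, 4].

1. *Estimation.* Pull each arm of group 1 $\lceil n/\omega\rceil$ times, and compute the least squares estimate $\tilde\theta$ from the measurements. If $\tilde\theta\notin K$, continue in any way. Otherwise let $z$ solve (3.1) at $\tilde\theta$. A tilde will denote evaluation at $\tilde\theta$.

2. *Experimentation.* In the order of the groups, pull each earlier arm $a$ another $n_a=\lceil n|z_a|(\tilde\Lambda/\tilde\Delta_a)^{1/2}\rceil$ times. Then pull $*$ $\lceil\sqrt N\rceil$ times, whatever its bills.

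3. *Testing.* Keep pulling $*$. At an alarm with bill $y$ and $k$ steps left, pull every other arm of group $\ell$ $\lceil\sqrt k\rceil$ times. For these arms let $\hat\mu_a$ be the mean of the new measurements. For $*$ and the earlier arms with $z_a\neq0$, let $\hat\mu_a$ be the mean from stage 2. Put
$$\hat\Delta=\beta_*-\beta_b+\sum_az_a(\hat\mu_a-\beta_a),\qquad\hat c_k=\tilde c_k+k(\hat\Delta-\tilde\Delta).\tag{4.3}$$
If $y\le\hat c_k$, resume pulling $*$. Otherwise go to stage 4.

4. *Abandonment.* Spend the remaining steps in the later groups. Use a strategy that is optimal there for $\tilde\theta$ and looks only at the bills.

**Theorem 2.** *Assume B1–B3 and (3.3). For every prior $w$ supported in the interior of $K$, this strategy satisfies*
$$\lim_{N\to\infty}\frac1{N^{1-p/2}}\int S_N\,w\,d\theta=\int\kappa(\theta)\sqrt{\frac{2\lambda}{(2-p)\Delta(\theta)^{1+p}}}\;w(\theta)\,d\theta.$$
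*Hence the bound (3.5) is sharp.*

The bills of the other arms need no moment beyond the first.

*Proof.* Write $\tilde\theta=\theta+\xi$. The vector $\xi$ is normal, its law does not depend on $\theta$, and $E|\xi|^2\le C\omega/n$. Choose $\rho>0$ so that $K$ contains the $3\rho$-neighborhood of the support of $w$. The event $|\xi|>\rho$ contributes at most $CNe^{-cn/\omega}=o(1)$ to the shortfall.

Condition on a value of $\xi$ with $|\xi|\le\rho$. Since $\xi$ is independent of all bills and of subsequent noise, we may apply (2.6) with $\tilde\theta$ held fixed. Put
$$\Gamma=|\xi|^2\sum_{k\le N}\eta_kk^{1-p}.$$
By (4.2), $E\Gamma=o(n)$. We bound the terms of (2.6) in three parts.

*Sampling.* There are $O(n)$ pulls in earlier groups, and $h(c_{N-t})=o(1)$ at those times. They contribute

$$n\sum_{a\text{ earlier}}\Delta_a|z_a|(\tilde\Lambda/\tilde\Delta_a)^{1/2}+o(n).\tag{4.4}$$

The pulls of $*$ in stage 2 add at most $CN^{1/2}N^{1-p}$ to $EL$. Each pull made during a test costs at most $C$. For a test after $\tau_J$, this includes the change in $u_k$, by Lemma 1(i). The tests therefore cost at most $C\sum_{k\le N}k^{1/2-p}$. Both amounts are $o(n)$, because $1<p<2$. The terms $-Y_{a,T_a}$ from groups $1,\dots,\ell$ are bounded above.

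*Wrong decisions.* Generate in advance, separately for each $k$, the noise that a test at $k$ would use. Then $e_k=(\hat c_k-c_k)/k$ is normal and independent of the bills. By Lemma 1(ii),
$$|Ee_k|\le\eta_k|\xi|,\qquad\operatorname{Var}e_k\le\frac{\tilde\kappa}{n\sqrt{\tilde\Lambda}}+\frac C{\sqrt k}.$$
A bill $y$ in stage 3 contributes $|y-c_k|$ to $L$ when it lies between $c_k$ and $\max(\hat c_k,k\Delta_0)$, and contributes nothing otherwise.

On that interval $f\le Cf_k$. If $k$ is large and $|e_k|$ is small, we even have $f\le(1+\epsilon)f_k$. So, apart from finitely many $k$, which contribute $O(1)$, the expected contribution at $k$ is at most
$$\tfrac12k^2f_k\,E\{(1+\epsilon)e_k^2+C_\epsilon e_k^4\}.$$
Also $Ee_k^4\le C(n^{-2}+k^{-1}+\eta_k|\xi|^2)$. Summing with (3.4), we obtain the bound

$$(1+\epsilon)\,n\Lambda\tilde\kappa/\sqrt{\tilde\Lambda}+C_\epsilon\Gamma+o(n).\tag{4.5}$$

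*Play after abandonment.* Suppose that an alarm at $k$ leads to abandonment, leaving $k'\le k$ steps. Here $k'$ is determined by $k$. What remains of (2.6) is $U_{k'}(\theta)-F(\theta)$, where $F$ is the expected reward of the stage 4 strategy.

The function $F$ is affine, $F\le U_{k'}$, and $F(\tilde\theta)=U_{k'}(\tilde\theta)$. Put $\bar U=U_{k'}-k'\mu_b$. Since $F(\theta)=2F(\theta+\xi)-F(\theta+2\xi)$,
$$U_{k'}(\theta)-F(\theta)\le\bar U(\theta)-2\bar U(\theta+\xi)+\bar U(\theta+2\xi).$$
The right side is nonnegative by convexity. Lemma 1 also gives $0\le\bar U\le U_k-k\mu_b\le\eta_kk$ on $K$.

Take a smooth $w_1\ge w$ supported within distance $\rho$ of the support of $w$. The integral of the right side against $w$ is at most
$$\int\{w_1(\theta)-2w_1(\theta-\xi)+w_1(\theta-2\xi)\}\,\bar U(\theta)\,d\theta\le C|\xi|^2\eta_kk.$$
Multiply by the bound $Ck^{-p}$ on the probability of an alarm, and sum over $k$. The result is at most $C\Gamma$.

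Finally, integrate over $\xi$ and $\theta$, and divide by $n$. By bounded convergence, (4.4) tends to $\int\kappa\sqrt\Lambda\,w$, and (4.5) tends to $(1+\epsilon)\int\kappa\sqrt\Lambda\,w$. Let $\epsilon\to0$ and combine with Theorem 1. □

The ranking of the arms need not be known in advance, here or in Section 5. On any compact set where the means are distinct, $O(\log N)$ initial pulls in group 1 identify it with error probability at most $1/N$.

## 5. Removing the precedence relations

If (3.3) fails, then $\Delta$ can be estimated within group $\ell$, after a large bill has appeared. By B2, this is always the case when $I=1$.

**Theorem 3.** *Assume B1–B3. Suppose that (3.3) fails and that the bills of $b$ are bounded.*

(i) *Some strategy has $\sup_KS_N=O(N^{4/3-p}+\log N)$. If $x_b$ is a multiple of $x_*$, some strategy has $\sup_KS_N=O(\log N)$.*

(ii) *If $x_b$ is not a multiple of $x_*$ and $p<4/3$, then for every prior $w$ there is $c>0$ such that all strategies satisfy $\int S_Nw\,d\theta\ge cN^{4/3-p}$ for large $N$.*

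The cube root behind this exponent is the scaling of Chernoff's sequential test for the sign of a normal mean [5].

*Proof.* Use definition (b). Then $c_k$ depends on $\theta$ only through $\Delta$, and $c_{k+1}=E\max(c_k,Y_{*1})+\Delta$. By induction, $c_k$ is $k$-Lipschitz as a function of $\Delta\in\mathbf R$.

(i) Choose $z$, supported on $\mathcal A_\ell$, with $\sum z_ax_a=x_*-x_b$. Pull $*$ from the start. Suppose that its $i$-th pull raises an alarm, with bill $y$ and $k$ steps left. Let
$$D(x)=\lfloor\log_4x\rfloor,\qquad D=\min\{D(i),D(k^{2/3})\}.$$
For $j=0,1,\dots,D$, take $4^j$ new measurements of every other arm of group $\ell$. Combine them with the first $4^j$ measurements of $*$ to form $\hat\Delta_j$ as in (4.3). End the test at the first $j$ for which

$$|y-c_k(\hat\Delta_j)|\ge(D-j)2^{-j}k.\tag{5.1}$$

This happens at $j=D$ at the latest. Resume $*$ if $y\le c_k(\hat\Delta_j)$, and otherwise pull $b$ until the end. By (2.6), it suffices to bound $EL$ and the expected number of test pulls.

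Round $j\ge1$ is reached only if $y$ falls in an interval of length $4(D-j+1)2^{-j}k$ whose position is independent of $y$. By (4.1), the expected number of test pulls at $k$ is at most
$$Ck^{-p}\sum_{j=0}^D(D-j+1)2^j\le Ck^{-p}2^D\le Ck^{1/3-p}.$$

Put $d_j=\hat\Delta_j-\Delta$, a centered normal variable with variance at most $C4^{-j}$. A wrong decision in round $j$ requires $y$ to lie between $c_k(\Delta)$ and $c_k(\hat\Delta_j)$. By (5.1), it also requires $|d_j|\ge(D-j)2^{-j}$. Integrating over $y$, the contribution to $L$ is at most
$$Ck^{1-p}\sum_{j=0}^Dd_j^2\,\mathbf 1_{\{|d_j|\ge(D-j)2^{-j}\}}.$$

For fixed $D$, let $\Xi_D$ be the conditional expectation of this sum given the noise of arm $*$. It does not depend on $k$, and
$$E\Xi_D\le C\sum_{j\le D}4^{-j}e^{-c(D-j)^2}\le C4^{-D}.$$
For the depth actually used, $k^{1-p}\Xi_D\le k^{1-p}\Xi_{D(k^{2/3})}+\Xi_{D(i)}$. Each $k$ and each $i$ occurs at most once. Pulls without an alarm contribute nothing unless $k<k_0$. Therefore
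$$S_N\le C\sum_{k\le N}k^{1/3-p}+C\sum_{i\le N}i^{-1}.$$
If $x_b$ is a multiple of $x_*$, take $z$ supported on $*$, omit the test pulls and use $D=D(i)$. The first sum then disappears.

(ii) Choose $v$ with $x_*\cdot v=0$ and $x_b\cdot v=-1$. For $\theta$ in the support of $w$, put $\theta'=\theta+N^{-1/3}v$ and $m=\lceil N^{2/3}\rceil$. It suffices to prove, uniformly in $\theta$, that

$$S_N(\theta)+S_N(\theta')\ge cN^{4/3-p}.\tag{5.2}$$

We may assume $S_N(\theta)\le N^{1/3}$. For $N/2\le k<N$, let $M_k$ be the middle third of $[c_k(\theta),c_k(\theta')]$. By Lemma 1(ii) its length is of order $m$, so $P(Y_{*1}\in M_k)$ is of order $mN^{-1-p}$.

Let $H_t$ be the log likelihood ratio of $\theta$ to $\theta'$ after $t$ steps. Pulls of $*$ do not change it. Call a time $t\le N/2$ *good* if $\phi_t=*$, fewer than $m$ pulls of other arms precede it, and $H_{t-1}\le A$.

Until the $m$-th pull of another arm, the total drift of $H$ and the variance of its martingale part are at most $CmN^{-2/3}\le C$. By Chebyshev's inequality, we can fix $A$ so that the first two requirements hold and the third fails with $P_\theta$-probability at most $1/4$. By (2.7), $P_\theta(|\mathcal E|\ge m)\to0$. By (2.4), $E_\theta(N-T_*)=o(N)$. Hence the expected number of good times is at least $N/4$ for large $N$.

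Let $\nu$ be the first good time $t$ whose bill lies in $M_{N-t}$, with $\nu=\infty$ if there is none. A union bound gives $P_\theta(\nu<\infty)\le CmN^{-p}\to0$. It follows that
$$P_\theta(\nu<\infty)=\sum_tP_\theta(t\text{ is good},\ \nu\ge t)\,P(Y_{*1}\in M_{N-t})\ge cmN^{-p}.$$

Split $\{\nu<\infty\}$ into the event $F$ that $*$ is pulled in one of the next $m$ steps, and the remainder $F'$. On $F$ we have $L\ge cm$ under $\theta$. On $F'$, either $*$ is never pulled again, so that $L\ge cm$ under $\theta'$, or else $|\mathcal E|\ge m$.

Given the history at $\nu$, the next $m$ steps have Kullback–Leibler divergence at most $C$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [17, Lemma 2.6]. Since $H_\nu\le A$,
$$P_\theta(F)+P_{\theta'}(F')\ge\tfrac12e^{-C-A}P_\theta(\nu<\infty).$$
Now (2.7) gives $S_N(\theta)+S_N(\theta')\ge cm^2N^{-p}-C$, which proves (5.2). □

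We do not determine the rate when (3.3) fails and the bills of $b$ are unbounded.

**Example.** Let group 1 have two arms with means $\theta_1$ and $\theta_2$. Let groups 2 and 3 have one arm each, with means $-\theta_1$ and $-\theta_2$. The arm of group 2 has bills as in B3, and the other arms have none. Let $\Theta$ be the union of the closed discs of radius $1/4$ centered at $\pm(2,1)$ and $\pm(1,2)$.

Each arm is optimal on exactly one disc, and its mean there is separated from its means on the other discs. Hence A1 and A2 of [3] hold, in addition to A3–A5.

Take for $O$ the open disc around $(-2,-1)$. Then (3.3) holds, with $\Delta=\theta_2-\theta_1$ and $\kappa=(-\theta_1-\theta_2)^{1/2}$. Let $p=3/2$. By Corollary 1, every uniformly good strategy has shortfall of order $N^{1/2}$. By Theorems 1 and 2, the least average shortfall is asymptotic to
$$2N^{1/4}\int\frac{\sqrt{\lambda(-\theta_1-\theta_2)}}{(\theta_2-\theta_1)^{5/4}}\,w(\theta)\,d\theta.$$
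If the three groups are merged, Theorem 3 gives shortfall $O(\log N)$.

## 6. Wald's equation under a second moment condition

We now drop B1–B3 and fix $\theta$. Let each arm be a general Markov chain $(X_t)$ with stationary law $\pi$. Assumptions A3 and A4 of [3] provide, for each arm, a function $V\ge1$ with $EV(X_0)<\infty$ and $\pi V<\infty$. By Theorem 16.0.1 of [14], there is $\rho<1$ such that

$$|E_xF(X_t)-\pi F|\le C\rho^tV(x)\quad\text{whenever }|F|\le V.\tag{6.1}$$

The condition on rewards in [3] is $|g|\le CV$. Strengthening it restores the intended meaning of the regret.

**Theorem 4.** *Suppose that every arm satisfies these conditions and $g^2\le CV$. If the optimal arm is unique, then $W_N^*=N\mu^*+O(1)$. Moreover, for every $\epsilon>0$, all strategies satisfy*
$$|S_N-R_N|\le\epsilon R_N+C_\epsilon.$$

*Proof.* Apply the Cauchy–Schwarz inequality to the total variation measure of $P^t(x,\cdot)-\pi$. With (6.1) this gives $|E_xg(X_t)-\pi g|\le C\rho^{t/2}V(x)^{1/2}$. Hence $\gamma(x)=\sum_{t\ge1}\{E_xg(X_t)-\pi g\}$ satisfies $\gamma^2\le CV$.

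As in Section 6 of [3], $\sum_{s\le t}\{g(X_s)-\pi g\}+\gamma(X_t)$ is a martingale. Optional stopping on each arm gives

$$W_N=N\mu^*-R_N+\sum_aE\{\gamma_a(X_{a0})-\gamma_a(X_{a,T_a})\}.\tag{6.2}$$

For an inferior arm put $D_a=T_a$ and $t(k)=k$. For the optimal arm put $D_a=N-T_a$ and $t(k)=N-k$. In both cases,
$$|\gamma_a(X_{a,T_a})|\le\epsilon D_a+\sum_{k=0}^N\big(|\gamma_a(X_{a,t(k)})|-\epsilon k\big)^+.$$
By (6.1), the sum has expectation at most
$$\sum_{k\ge0}\pi(|\gamma_a|-\epsilon k)^++C\sum_{t\ge0}\rho^t\le\pi|\gamma_a|+\frac{\pi\gamma_a^2}{2\epsilon}+C.$$
Since $\sum_aED_a\le CR_N$, rescaling $\epsilon$ in (6.2) gives $|W_N-N\mu^*+R_N|\le\epsilon R_N+C_\epsilon$. Taking $\epsilon=1$ shows that $W_N^*\le N\mu^*+C$. Always pulling the optimal arm shows that $W_N^*\ge N\mu^*-C$. Both assertions follow. □

## 7. Appendix

*Proof of Lemma 1.* We first treat $U_k$, for which only case (a) needs an argument. When $\theta$ is known, (2.2) shows that the noise $Z$ serves only as a randomization. By backward induction, some optimal strategy looks only at the bills. The reward of any such strategy is affine in $\theta$, so $U_k$ is convex. By (2.2) and (2.3), $0\le U_k-k\mu_b=o(k)$ uniformly on $O$.

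Given such a strategy for $k$ steps, insert $j$ pulls of $b$ and ignore their outcomes. Insert them just before its first pull in the group of $b$ or beyond, or at the end if there is no such pull. Bills have mean zero, so the last sum in (2.2) is unchanged. Thus $U_{k+j}\ge U_k+j\mu_b$. Bills are bounded below, so the last pull of any strategy has expected reward at most $C$. Thus $U_{k+1}\le U_k+C$. This proves (i).

Next, $c_k\ge u_k=k\Delta-o(k)$. Hence $h(c_k)\to0$ and $G_k=o(k)$, uniformly on compact subsets of $O$. The recursion $G_{k+1}=E\max(G_k,Y_{*1}-u_k)$ shows that $G_k$ is convex. Therefore
$$c_k-k\Delta=G_k-(U_k-k\mu_b)$$
is a difference of two convex functions, each $o(k)$ on a neighborhood of $K$. Each has Lipschitz constant $o(k)$ on $K$, which proves (ii). □

*Proof of Lemma 2.* By (2.5), $G_N-G_{k_J}=\sum_{t\le\tau_J}h(c_{N-t})$. Each bill is independent of the history before it, so
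$$E\sum_{j=1}^Jh(c_{k_j})=E\sum_{j=1}^J(Y_j-c_{k_j})^+=E(L+Y_J-c_{k_J})+O(1).$$
The error arises only when $J=0$. It is then the negative part of $c_{k_J}$, which is bounded. Hence
$$G_N=E\Big[L+Y_J-u_{k_J}+\sum_{t\in\mathcal E}h(c_{N-t})\Big]+O(1).$$
Together with (2.2), this proves (2.6) with $S_N'=N\mu^*+G_N-W_N$ in place of $S_N$.

To prove (2.7) for $S_N'$, we may take $\epsilon$ so small that $(1-\epsilon)\Delta_a\ge\Delta$ on $K$ for all $a\ne*,b$ in groups $\ell,\dots,I$. By (2.3), for $a\ne*$,

$$EY_{a,T_a}\le\epsilon\Delta_aET_a+C_\epsilon.\tag{7.1}$$

In case (b), apply (7.1) to all $a\ne*,b$, and use the boundedness of the bills of $b$. Each pull after $\tau_J$ then contributes at least $\Delta$. These contributions offset $u_{k_J}=k_J\Delta$.

In case (a), apply (7.1) to all $a\ne*$ in groups $1,\dots,\ell$. Let $T'$ be the number of pulls in later groups. It is known on entering those groups, whose arms are then untouched. Hence
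$$E\sum_{a\text{ later}}(\Delta_aT_a-Y_{a,T_a})\ge Eu_{T'}.$$
The other $k_J-T'$ pulls after $\tau_J$ lie in group $\ell$ and contribute at least $\Delta$ each. By Lemma 1(i), $u_{T'}+(k_J-T')\Delta\ge u_{k_J}$.

In both cases (2.7) holds for $S_N'$, so $W_N^*\le N\mu^*+G_N+C$. Conversely, pull $*$ until a bill exceeds its threshold, and then collect $U_k$. For this strategy the right side of (2.6) is $O(1)$. Thus $W_N^*=N\mu^*+G_N+O(1)$ and $S_N=S_N'+O(1)$. □

*Verification of A3–A5 of [3].* Take the state $(r,y)=(X_{at},Y_{at})$ and the reward function $g(r,y)=r$. Initially $y=0$, and $r$ is standard normal and is not counted as a reward. From $(r,y)$, the next reward is $N(\mu_a-y,1)$ and the next bill is independent of it. The chain is stationary after two steps, so it is irreducible and aperiodic.

Let $V=1+|r|+2|y|$. Then $|g|\le V$ and, for large $C$,
$$PV\le C+\tfrac12V\le\tfrac34V+C\mathbf 1_{\{V\le4C\}}.$$
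On $\{V\le4C\}$, the density of the next reward is bounded below on $[-1,1]$, uniformly over $\Theta$. This gives the minorization in A3. The drift inequality gives recurrence and A4.

Under $\theta$, the log likelihood ratio of one transition against $\theta'$ is $uZ+u^2/2$, where $u=\mu_a(\theta)-\mu_a(\theta')$ and $Z$ is standard normal. This gives A5, and the Kullback–Leibler number is $u^2/2$. □
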